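# Predictive State Representations with Feedback Options: Tight Bounds on Approximate Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolfe and Singh (2006) bounded the rank of the option-level system-dynamics matrix for options that consult only what has happened since they began. They also showed that the bound can fail for options that consult the prediction vector. We determine the worst-case cost of such feedback. The exact rank can be infinite, so we study the rank needed to predict $H$ options with $\ell_1$ error $\varepsilon$. We consider *soft* options, which terminate quickly and whose decision probabilities are analytic in the state and either positive or identically zero. For fixed softness and primitive rank $n\ge3$, small $\varepsilon$, and $H\ge C\log^3(1/\varepsilon)$, the worst-case rank is $\Theta(H^{(n-1)/2}\varepsilon^{-(n-2)/2})$. A single fixed system attains it with one *linear* feedback option. In that system, every accurate linear PSR is polynomially larger than the approximate rank. For $n$-state POMDPs, in contrast, the worst-case rank and time-indexed PSR size are both $H^{(n-1)/2}$ up to factors polylogarithmic in $H/\varepsilon$. Without softness, three hidden states can force rank $2^H$.

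---

An option in an MDP chooses its actions by looking at the state (Sutton et al., 1999). In a predictive state representation (PSR), the state is the prediction vector, so it is natural to let options look at that vector. We call these *feedback options*.

The theory of Wolfe and Singh (2006) excludes them. Its main theorem, $rank(\mathcal D^\Omega)\le rank(\mathcal D)$, covers options that ignore everything before their own start. To justify the restriction, that paper exhibits a rank-2 system in which an option that squares a prediction raises the rank to at least 3. This leaves open how much is lost, and whether the theorem can be recovered by using linear policies or by tolerating a small error.

We show that linear policies already give the worst case among soft options, and that tolerating error gives a polynomial bound whose exponents can be determined exactly. The table lists our worst-case bounds for soft options, in the parameter range of Section 1.1. Entries marked * omit factors polylogarithmic in $H/\varepsilon$.

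| Primitive system | Approximate rank | Size of time-indexed PSR |
|---|---|---|
| rank $n\ge3$ | $H^{(n-1)/2}\varepsilon^{-(n-2)/2}$ | between $H^{n-3/2}\varepsilon^{-(n-2)/2}$ and $H^{n-1}\varepsilon^{-(n-1)/2}$ * |
| $n$-state POMDP | $H^{(n-1)/2}$ * | $H^{(n-1)/2}$ * |

Two features of the exact theory therefore disappear. A system of rank $n$ can be exponentially more expensive, as a function of $\log(1/\varepsilon)$, than any POMDP with $n$ states. Also, the rank of the matrix no longer determines the size of the model. The upper bounds need no mixing assumption and do not depend on the numbers of actions, observations or options.

## 1. Background and Definitions

The sets $A$, $O$ and $\Omega$ of actions, observations and options are finite. We write $d=n-1\ge1$. A *linear representation* of dimension $n$ consists of:

- a column vector $m_\phi\in\mathbb R^n$;
- a $d$-dimensional compact convex set $K\subset\{x:xm_\phi=1\}$ of *states*, containing an initial state $x_\phi$;
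- matrices $M_{ao}$ that preserve the cone over $K$ and satisfy $\sum_oM_{ao}m_\phi=m_\phi$.

For an action-observation sequence $u$, let $M_u$ be the product of its matrices and let $m_u=M_um_\phi$. Write $[z]=z/(zm_\phi)$. The state after history $h$ is $x_h=[x_\phi M_h]$, and the prediction of a test $t$ is $p(t|h)=x_hm_t$.

When the system-dynamics matrix $\mathcal D=(p(t|h))$ has rank $n$, its linear PSR is such a representation (Singh et al., 2004), with $K$ the closed convex hull of the prediction vectors. For an $n$-state POMDP we use belief states, with $K$ the simplex.

Options may start anywhere. At each step, an option makes two *decisions*: which action to take and, after the observation, whether to stop. Each outcome of a decision has a probability $f(x)$, where $x$ is the current state. The function $f$ is defined on all of $K$, and it may depend arbitrarily on the option and on the history since the option began.

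For $z\in\mathbb C^n$, let $|z|$ be the maximum of $|zm|$ over real $m$ with $|xm|\le1$ on $K$. For an integer $\beta\ge1$, let $U$ be the set of $z\in\mathbb C^n$ with $zm_\phi=1$ and $|z-x|<1/\beta$ for some $x\in K$. We call $\Omega$ *$\beta$-soft* if:

1. Each $f$ is identically zero or equals $\exp g$, where $g$ is holomorphic on $U$, real on $K$, and satisfies $|g(z)-g(z')|\le\beta$ on $U$.
2. From any point of its execution, an option stops within $\beta$ more steps with probability at least $1/2$.

Any finite family of positive functions analytic near $K$ satisfies the first condition for some $\beta$. Softmax policies and positive linear policies are examples. The options of Wolfe and Singh's theorem also satisfy it, since their functions $f$ are constant. By analytic continuation, the probabilities of a decision remain nonnegative and sum to one at all real points of $U$.

### 1.1. Approximate Rank and Approximate PSRs

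Option histories and option tests list the options taken and the last observation of each. They index the rows and columns of $\mathcal D^\Omega$. A *strategy* selects each of the next $H$ options as a function of the option-level observations it has received. For a vector $Y$ indexed by option tests of length $H$, define

$$\|Y\|=\max_{\text{strategies }\sigma}\ \sum_{t\text{ consistent with }\sigma}|Y_t|.$$

The distance between two rows is thus twice the largest total variation distance that a strategy can produce.

We define $rank_{H,\varepsilon}$ as the least dimension of a subspace that comes within $\varepsilon$ of every row of $\mathcal D^\Omega$, restricted to tests of length $H$.

A *time-indexed PSR* of size $R$ assigns to the test $\omega_1o_1\ldots\omega_Ho_H$ the value $bW^{(1)}_{\omega_1o_1}\cdots W^{(H)}_{\omega_Ho_H}b'$, using real $R\times R$ matrices. Its values may be negative. Ordinary linear PSRs are a special case. We define $size_{H,\varepsilon}$ as the least size of such a model that comes within $\varepsilon$ of the null-history row.

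The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $n$ and $\beta$, and $C$ denotes a sufficiently large such constant. **All three theorems assume $0<\varepsilon\le10^{-3}$ and $H\ge C\log^3(1/\varepsilon)$.**

Our lower bounds use diagonal dominance. A square matrix has *margin* $\mu$ if each diagonal entry exceeds the sum of the absolute values of the other entries in its row by at least $\mu$. Such a matrix stays nonsingular when each row changes by less than $\mu$ in $\ell_1$.

## 2. Extending the Rank Bound to Feedback Options

Approximation is unavoidable, even in Wolfe and Singh's two-state example. Its option leaves the state unchanged and emits $o_\alpha$ with probability $q^2$, where the prediction $q$ takes infinitely many values as the history varies. Running the option $j$ times gives $o_\alpha$ every time with probability $q^{2j}$. Hence $\mathcal D^\Omega$ contains nonsingular Vandermonde matrices of every order.

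Some regularity is also unavoidable.

**Example:** Take a three-state POMDP that starts in state 3 and has an action revealing the state, so that its belief $x$ is a prediction vector. Let $u=x_1-x_2$ and $v=x_3-1/3$. Any linear map of $(u,v)$, multiplied by a small $\lambda>0$, is realized by a transition matrix near the uniform one. Add four actions, each emitting its own name:

$$push_\pm:(u,v)\mapsto\lambda(u/3\pm v,\ v),\qquad pop_\pm:(u,v)\mapsto\lambda(3(u\mp v),\ v).$$

After pushes with signs $\sigma_1,\ldots,\sigma_H$, the ratio $u/v=\sum_i\sigma_i3^{i-H}$ has sign $\sigma_H$. Consider the greedy one-step option that takes $pop_+$ if $x_1>x_2$ and $pop_-$ otherwise. Running it $H$ times emits the signs in reverse order. If $\Omega$ contains this option and the pushes, then $\mathcal D^\Omega$ contains an identity matrix of order $2^H$ whose columns belong to one strategy. Thus $rank_{H,\varepsilon}\ge2^H$ for every $\varepsilon<1$. □

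For soft options the growth is polynomial.

**Theorem 1.** *Let $n\ge3$.*

*(a) For every system of rank $n$ and every $\beta$-soft $\Omega$,*
$$rank_{H,\varepsilon}\lesssim H^{(n-1)/2}\varepsilon^{-(n-2)/2}.$$

*(b) There are a system of rank $n$ and a soft $\Omega$, both independent of $H$ and $\varepsilon$, for which*
$$rank_{H,\varepsilon}\gtrsim H^{(n-1)/2}\varepsilon^{-(n-2)/2}.$$
*Here $\Omega$ consists of the primitive actions and one single-step option whose policy is linear in the prediction vector.*

The two factors have different origins. Watching $H$ decisions reveals each of the $d$ coordinates of the state to precision $H^{-1/2}$. In addition, an observation sequence of probability about $\varepsilon$ can magnify a small region near the boundary of $K$, and a curved boundary has about $\varepsilon^{-(d-1)/2}$ such regions. We prove part (b) next and part (a) in the Appendix.

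## 3. A System That Attains the Bound

**The System:** The states are $(1,y)$, with $y$ in the unit ball of $\mathbb R^d$, and the initial state is $y=0$. Let $\Delta(y)=1-\|y\|_2^2$. Fix a polytope $P$ inside the open ball that contains every point with $\Delta\ge1/32$. The actions are as follows.

- There are $2d$ *echoes* $(i,\pm)$, which leave the state unchanged.
- There are *rotations* by plus or minus the golden angle in each coordinate plane $(1,i)$.
- A *reset* sends $y$ to $0$. For each vertex $v$ of $P$, a *jump* sends $y$ to $(1-1/n)y+v/n$.
- There are two *filters*, described below.

All actions except the filters emit their own names. To define the filters, write a vector $(y_0,y_1,y_\perp)$ in the coordinates $a=(y_0+y_1)/2$, $b=(y_0-y_1)/2$ and $y_\perp$. The cone is then given by $a,b\ge0$ and $\|y_\perp\|_2^2\le4ab$. The matrices for the observation *pass* are

$$\text{in}:(a,b,y_\perp)\mapsto(a/4,\ b,\ y_\perp/2),\qquad \text{out}:(a,b,y_\perp)\mapsto(a,\ b/4,\ y_\perp/2).$$

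With the remaining probability, a filter emits *fail* and resets the state.

All these maps preserve the cone. The reachable states affinely span the ball, and the pass probabilities after rotations determine $y$. So the rank is $n$, and $y$ is a linear function of the prediction vector.

The only non-primitive option is a *probe*, which takes the echo $(i,\pm)$ with probability $(1\pm y_i/2)/(2d)$ and stops. By Hoeffding's inequality, $N$ probes estimate $y$ to Euclidean error $\eta$, except with probability $2d\exp(-N\eta^2/C)$.

We view the open ball as the Klein model of hyperbolic space. Rotations and passed filters are projective automorphisms of the ball, so they are isometries. The volume element is $\Delta^{-(d+1)/2}dy$. Since $\Delta(y)=\cosh^{-2}\mathrm{dist}(0,y)$, the function $\log\Delta$ is 2-Lipschitz.

**Magnifying an Unknown State:** Fix $k\ge1$, and let $s=4^{-k}$ and $S=\{y:s/2\le\Delta(y)\le s\}$. We need a single strategy that carries every state of $S$ into $P$ with probability of order $s$.

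The in-filter passes with probability $(1+3b)/4$, and passing multiplies $\Delta$ by $4/(1+3b)^2$. If $y$ makes angle $\theta$ with the positive first axis, then $b\le\Delta/2+\theta^2/4$.

A *round* is a sequence of rotations followed by the in-filter. It is *well aimed* if $\theta\le1/\sqrt k$ when the filter is applied. Starting in $S$, after $j<k$ passed rounds we have $\Delta\le4^{j-k}$. If the next round is well aimed, then

$$b\le b_j:=4^{j-k}/2+1/(4k),\qquad\text{and}\qquad\prod_{j<k}(1+3b_j)\le\exp(5/4)<4.$$

Thus the pass probabilities of $k$ well-aimed rounds have product in $[s,4s]$. The final state has $\Delta\ge1/32$, so it lies in $P$.

The *zoom* performs $k$ rounds, giving up if a filter fails. Before each round, it uses $O(k^2)$ probes to estimate $y$ within $1/(4\sqrt k)$, except with probability $s/(100k)$. Since $\|y\|_2\ge\sqrt3/2$, this determines the direction within $1/(2\sqrt k)$. The zoom then turns the estimated direction to within $1/(2\sqrt k)$ of the first axis, one coordinate plane at a time. This takes $O(\sqrt k)$ rotations, because the first $N$ multiples of the golden angle are $O(1/N)$-dense. The zoom takes $O(k^3)$ steps in all.

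Every filter passes with probability at least $1/4$, and the probability that some round is badly aimed is at most $s/100$. Consequently, from every state of $S$,

$$0.99s\le\Pr(\text{all }k\text{ rounds are well aimed and pass})\le4s.\tag{1}$$

**Lemma 2.** *For $H\ge C$, there is a set $X\subset S$ with $|X|\gtrsim H^{d/2}s^{-(d-1)/2}$ and the following properties.*

*(i) For each $y\in X$, there is a fixed sequence of $O(k^3+\log H)$ actions that, started from $0$, passes all its filters with probability at least $1/5$ and then ends at $y$.*

*(ii) From each $y\in X$, the zoom passes all its filters with probability at most $5s$.*

*(iii) There is a rule that guesses an element of $X$ after the zoom and $\lfloor H/2\rfloor$ further probes, such that the matrix*
$$\Gamma(y,y')=\Pr(\text{the zoom passes and the guess is }y'\mid\text{start at }y)$$
*has margin $0.9s$.*

*Proof.* Let $\delta=C_0/\sqrt H\le1/20$, with the constant $C_0$ chosen below. The shell $0.6s\le\Delta\le0.9s$ has hyperbolic volume $\asymp s^{-(d-1)/2}$. A maximal $3\delta$-separated subset $X_0$ of it therefore has $\gtrsim\delta^{-d}s^{-(d-1)/2}$ points.

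For $z\in X_0$, choose $k$ well-aimed rounds. They take $z$ to some $z'\in P$, passing with probability $q\le4s$. Reverse this sequence, using inverse rotations and out-filters. The two filter matrices multiply to $I/4$, so the reversed sequence takes $z'$ to $z$ and passes with probability $s/q\ge1/4$.

By Carathéodory's theorem, each point of $P$ is a convex combination of vertices in which some weight is at least $1/n$. Hence the images of $P$ under the jumps cover $P$. Since jumps are contractions, $O(\log H)$ of them take $0$ to within Euclidean distance $\delta/C$ of $z'$, and so to within hyperbolic distance $\delta$.

The pass probability of the reversed sequence is an affine function from the ball to $[0,1]$, so it is at least $1/5$ at this nearby point. Passing leads to a state within hyperbolic distance $\delta$ of $z$. Let $X$ consist of these states, one for each $z$. Then $X$ is $\delta$-separated, lies in $S$, and satisfies (i). Property (ii) follows from (1) and the bound on bad aims.

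For (iii), note that after a passed zoom the strategy knows the isometry $\gamma$ it has applied. With probability $0.99$, the final probes give an estimate $\hat y$ within Euclidean distance $C/\sqrt H$ of $\gamma(y)$. Guess the $y'\in X$ that minimizes $\|\gamma(y')-\hat y\|_2$.

Suppose all rounds were well aimed and the estimate is accurate. Then $\gamma(y)\in P$, so $\gamma(y')$ is within hyperbolic distance $O(1/\sqrt H)$ of $\gamma(y)$. For large $C_0$ this distance is less than $\delta$, which forces $y'=y$. By (1), the diagonal entry is at least $0.98s$, and the other entries of the row sum to at most $0.01s+0.04s$. □

*Proof of Theorem 1(b).* Choose $k$ with $2\varepsilon\le s<8\varepsilon$. The zoom and the final probes fit into $H$ steps, and we pad them with echoes to obtain a strategy. By (i), each $y\in X$ is the state after some option history. Summing that history's row over the tests that yield each guess produces row $y$ of $\Gamma$.

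This summation is a linear map of norm at most one from $\|\cdot\|$ to $\ell_1$. Since $\varepsilon<0.9s$, any $\varepsilon$-approximations of these rows are linearly independent. Thus $rank_{H,\varepsilon}\ge|X|$. □

## 4. Sizes of Option-level Models

For exact models, rank and size coincide. With approximation, they still have the same worst-case order for POMDPs, up to logarithms.

**Theorem 3.** *Let $n\ge2$. For every $n$-state POMDP with options that are $\beta$-soft on the belief simplex, both $rank_{H,\varepsilon}$ and $size_{H,\varepsilon}$ are $\lesssim H^{(n-1)/2}\log^{5n}(H/\varepsilon)$. For some fixed $n$-state POMDP and soft $\Omega$, both are $\gtrsim H^{(n-1)/2}$.*

*Proof.* The upper bounds are in the Appendix. For the lower bounds, provide $n$ echoes and, for each $i$, an action with an uninformative observation that moves to state $i$ with probability $1/n$ and otherwise stays. Let $\Omega$ contain these actions and a probe that takes echo $i$ with probability $(x_i+1/n)/2$.

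As in Lemma 2, the images of the simplex under the moves cover it. So $\lfloor H/2\rfloor$ moves can reach each of $\gtrsim H^{d/2}$ beliefs at mutual distance at least $C/\sqrt H$. Probing for the remaining steps identifies the belief with probability $0.9$. The matrix of beliefs against guesses therefore has margin $0.8$. An approximating subspace of dimension $R$, or a model of size $R$, gives a matrix of rank at most $R$ whose rows are within $\varepsilon$ of it. Hence $R\gtrsim H^{d/2}$. □

For general systems the two quantities separate. A model must remain accurate while a strategy makes many attempts at a rare magnification.

**Theorem 4.** *Let $n\ge3$.*

*(a) For the system and options of Theorem 1(b),*
$$size_{H,\varepsilon}\gtrsim H^{n-3/2}\big(\varepsilon\log^3(H/\varepsilon)\big)^{-(n-2)/2}.$$

*(b) For every system of rank $n$ and every $\beta$-soft $\Omega$,*
$$size_{H,\varepsilon}\lesssim H^{n-1}\big(\varepsilon^{-1}\log(H/\varepsilon)\big)^{(n-1)/2}.$$
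*This size is achieved by a time-independent model with nonnegative parameters and valid probabilities.*

*Proof of (a).* Let $\ell=\lceil C\log^3(H/\varepsilon)\rceil$ and $J=\lfloor H/(2\ell)\rfloor\ge1$. Choose $k$ with $12\varepsilon/J<s\le48\varepsilon/J$, and take $X$ from Lemma 2.

An *attempt* with target $y\in X$ resets, runs the preparation of $y$, and zooms. We pad with echoes so that all preparations have the same length and the attempt has length $\ell$. The attempt *succeeds* if all its filters pass. Our strategy makes attempts with targets $y_1,\ldots,y_J$ until one succeeds. It then probes $\lfloor H/2\rfloor$ times and guesses. Every run is padded to length $H$. Since $5sJ<1/2$, each attempt is reached with probability at least $1/2$.

Given a model of size $R<|X|$, we choose the targets in order. With $y_1,\ldots,y_{i-1}$ fixed, let $\Gamma_i(y,y')$ be the probability that attempt $i$ is reached, succeeds when given target $y$, and leads to guess $y'$. Each row of $\Gamma_i$ is the corresponding row of $\Gamma$ times a factor of at least $1/10$. So $\Gamma_i$ has margin $s/12$.

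Cut the tests at the time when preparation $i$ ends. The event defining $\Gamma_i(y,y')$ is the product of a set of prefixes depending only on $y$ and a set of suffixes depending only on $y'$. The model's version of $\Gamma_i$ therefore has rank at most $R$. It is singular, so some row has $\ell_1$ error at least $s/12$. Let $y_i$ be the index of that row.

The events for different pairs $(i,y')$ are disjoint, and all are consistent with the final strategy. The model's error is thus at least $Js/12>\varepsilon$. It follows that $size_{H,\varepsilon}\ge|X|\gtrsim H^{d/2}(J/\varepsilon)^{(d-1)/2}$. □

Part (b) is proved in the Appendix.

## 5. Related Work

The closest work is that of Wolfe and Singh (2006). We know of no earlier bounds on the approximate rank of feedback options. Talvitie and Singh (2011) model the process formed by a system's own predictions, which can also be more complex than the system. Kulesza et al. (2014) show that low-rank spectral learning can have large errors. Theorem 4(a) applies to every linear model, however it is obtained. Azad et al. (2026) study the opposite effect, in which action repetition lowers the effective rank of a successor representation.

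Rounding beliefs to a grid goes back at least to Lovejoy (1991), and Theorem 4(b) uses that idea. Feng and Meng (2026) study finite memories for prediction and generation, where precision of order $H^{-1/2}$ also appears. They count memory states, whereas our lower bounds allow arbitrary signed linear models.

Several other ingredients are borrowed. Invariant cones, and rotations as a source of systems beyond finite POMDPs, appear in Jaeger (2000). Our filters are rescaled Lorentz boosts, familiar from qubit filtering. The greedy example combines the stochastic embedding of Turakainen (1969) with a stack encoding like that of Siegelmann and Sontag (1995). Han and Marcus (2006) used complex extensions of filters to study entropy rates. The Appendix cites covering theorems of Arya et al. (2024) and Dai and Prymak (2024), and adapts the merging argument of Guth Jarkovský et al. (2020).

## 6. Conclusion

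With soft feedback options, the worst-case approximate rank over systems of rank $n\ge3$ is of order $H^{(n-1)/2}\varepsilon^{-(n-2)/2}$ in the stated range, and a linear policy attains it. For $n$-state POMDPs, the dependence on $\varepsilon$ is polylogarithmic, and time-indexed PSRs nearly match the worst-case rank. For general systems, models can be polynomially larger than the rank. We have not determined their exact exponent in $H$, which lies between $n-3/2$ and $n-1$. Our upper bounds concern the existence of models and do not address learning them.

## Appendix

**Records and Their Analytic Extension:** Let $c$ be the centroid of $K$, and write $p\preceq q$ when $q-p$ lies in the cone over $K$. For $p$ interior to the cone, let $\|v\|_p=\min\{r:-rp\preceq v\preceq rp\}$. Call $v$ *tangent* if $vm_\phi=0$. On the cone, $|z|=zm_\phi$. Writing $v$ as half the difference of $rp+v$ and $rp-v$ gives

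$$|vM_u|\le\|v\|_p\,pm_u.\tag{2}$$

Let $T=\beta(4H+\lceil8\log(4/\varepsilon)\rceil)$. By the second softness condition and a binomial tail bound, $H$ options take more than $T$ steps with probability at most $\varepsilon/4$.

A *record* $w$ lists all options, decisions and observations of a run of $H$ options that takes at most $T$ steps. Its *prefixes* are the initial segments of its action-observation sequence, including the empty and full ones. From state $x$, under any strategy consistent with $w$, its probability is

$$F_w(x)=(xm_w)\,\pi_w(x),\qquad\pi_w(x)=\prod f([xM_u]).$$

The product runs over at most $2T$ decisions, with $u$ the prefix at each decision. We set $F_w(x)=0$ if $xm_w=0$. We discard records with $M_w=0$. Since $c$ is interior, all remaining prefixes have $cm_u>0$.

Define $\|\cdot\|$ on vectors indexed by records as in Section 1.1. Summing over the records of each option test does not increase this norm, and it maps $F(x_h)$ to within $\varepsilon/4$ of the option predictions from $h$.

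Call a record *$(x,s)$-tame* if $xm_u\ge s\,cm_u$ for all its prefixes $u$. No record is tame when $s>1$. For any agent whose randomized decisions depend only on the run so far,

$$\Pr\nolimits_x(\text{the run is a record that is not }(x,\theta)\text{-tame})\le\theta.\tag{3}$$

To see this, stop at the first prefix with $xm_u<\theta\,cm_u$. Each such stopped run has at most $\theta$ times the probability that it has when the same agent starts from $c$, and these runs are disjoint.

**Lemma 5.** *Let $\rho=1/(20\beta)$, $x\in K$ and $0<s\le1$. Let $E$ be a set of records that are $(x,s)$-tame but not $(x,\theta)$-tame. Then $1_EF$ extends holomorphically to the points $x+v+iv'$, where $v,v'$ are real tangent vectors with $\|v\|_{x+sc},\|v'\|_{x+sc}\le\rho/\sqrt T$. Its norm there is $\lesssim\theta$.*

*Proof.* Let $u$ be a prefix of a record in $E$, and let $q=xm_u$. Then $(x+sc)m_u\le2q$. For $z=x+v+\zeta v'$ with $|\zeta|\le2\sqrt T$, inequality (2) gives $|zM_u-xM_u|\le6\rho q$. Hence

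$$|zm_u-q|\le6\rho q,\qquad\big|[zM_u]-[xM_u]\big|\le\frac{12\rho}{1-6\rho}<\frac1\beta.$$

So $[zM_u]\in U$, and the formula for $F_w$ is holomorphic.

For a nonzero factor $\exp g$ of $\pi_w$, consider $\zeta\mapsto g([zM_u])$. Its Taylor coefficients are real, and for $j\ge1$ the $j$th has modulus at most $\beta(2\sqrt T)^{-j}$. At $\zeta=i$ the linear term is imaginary, so the real part exceeds its value at $0$ by at most $\beta/(2T)$. Multiplying over the decisions gives

$$|F_w(x+v+iv')|\le2\exp(\beta)\,(xm_w)\,\pi_w(x+v).$$

Fix a strategy. Consider the agent that uses the decision probabilities $f([(x+v)M_u])$ while all prefixes satisfy $xm_u\ge s\,cm_u>0$, and acts arbitrarily afterwards. These are valid probabilities, since the arguments are real points of $U$. Started from $x$, this agent produces each consistent $w\in E$ with probability $(xm_w)\pi_w(x+v)$. Now apply (3). □

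**Bounding the Approximate Rank:** Let $s_k=2^{-k}$. Call $x,y\in K$ *$k$-close* if $x+s_kc\preceq3(y+s_kc)$ and $y+s_kc\preceq3(x+s_kc)$. Let $N_k\subset K$ be a maximal set in which no two points are $k$-close.

**Lemma 6.** *If $d\ge2$, then $|N_k|\lesssim2^{k(d-1)/2}$. If $K$ is a simplex, then $|N_k|\lesssim(k+1)^n$.*

*Proof.* Arya et al. (2024) prove the following for $d\ge2$ and $0<s\le1$. A convex body in $\mathbb R^d$ can be covered by $O_d(s^{-(d-1)/2})$ centrally symmetric convex sets, each of which, when doubled about its center, lies in the $(1+s)$-dilate of the body about its centroid.

If $x$ lies in such a set with center $q$, then $q+sc\pm2(x-q)\succeq0$. This says $\frac12(q+sc)\preceq x+sc\preceq\frac32(q+sc)$. With $s=s_k$, each set therefore contains at most one point of $N_k$.

For the simplex, the order is coordinatewise, and the coordinates of $x+s_kc$ lie in $[s_k/n,2]$. Two points are $k$-close whenever their corresponding coordinates fall in the same dyadic intervals. □

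**Lemma 7.** *For every linear representation, every $\beta$-soft $\Omega$, every $H\ge1$ and every $\varepsilon\le1/2$, there is $L=\log_2(1/\varepsilon)+O(1)$ such that*
$$rank_{H,\varepsilon}\lesssim T^{d/2}\sum_{k=1}^L|N_k|(L-k+1)^d.$$

*Proof.* Each row of $\mathcal D^\Omega$ is a mixture of the option predictions from primitive histories, as in Wolfe and Singh's Lemma 2. Distance to a subspace is convex. It therefore suffices to approximate every $F(x)$ within $\varepsilon/2$ by one subspace.

For each $x$, fix a $k$-close point $x^k\in N_k$, and let $G_k$ be the set of $(x^k,5s_k)$-tame records. Then $G_0$ is empty. By closeness, records in $G_k$ are $(x,s_k)$-tame, and records outside $G_k$ are not $(x,18s_k)$-tame. With $\chi_k=1_{G_k}-1_{G_{k-1}}$, inequality (3) gives

$$\Big\|F(x)-\sum_{k=1}^L\chi_kF(x)\Big\|\le18s_L.$$

The records in the support of $\chi_k$ are $(x,s_k)$-tame but not $(x,36s_k)$-tame.

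The vector $\chi_k$ depends only on the pair $(x^k,x^{k-1})$. Call the set of $x$ with a given pair a *cell*. We claim that there are $\lesssim|N_k|$ nonempty cells. Fix $x^k$ and let $p=x^k+s_{k-1}c$. Since $k$-closeness implies $(k-1)$-closeness, each possible value $y$ of $x^{k-1}$ satisfies $p/9\preceq y+s_{k-1}c\preceq9p$. Thus $\|y-x^k\|_p\le8$. Two such values are more than $1/9$ apart in this norm, since otherwise they would be $(k-1)$-close. A volume comparison bounds their number by a constant.

A cell has radius at most 2 in $\|\cdot\|_{x^k+s_kc}$. For each $y$ in the cell, this norm is within a factor of 3 of $\|\cdot\|_{y+s_kc}$. So we can choose $\lesssim T^{d/2}$ base points in the cell such that every $x$ in it has a base point $y$ with $\|x-y\|_{y+s_kc}\le\rho/(2d\sqrt T)$.

At $y$, take an Auerbach basis $v_1,\ldots,v_d$ of the tangent space for $\|\cdot\|_{y+s_kc}$. Its vectors and coordinate functionals all have norm one. By Lemma 5, the map

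$$\zeta\mapsto\chi_kF\Big(y+\frac{\rho}{d\sqrt T}\sum_i\zeta_iv_i\Big)$$

is holomorphic on the unit polydisc, with norm $\lesssim s_k$. Its Taylor coefficients are therefore real vectors of norm $\lesssim s_k$. The point $x$ has $|\zeta_i|\le1/2$ for all $i$. Keeping the $j^d$ terms in which all exponents are below $j$ incurs error $\lesssim s_k2^{-j}$.

Take $j=2(L-k)+1$. The total error is $\lesssim s_L+\sum_ks_L2^{-(L-k)}\lesssim s_L$, which is at most $\varepsilon/2$ for a suitable $L$. The retained coefficients span the required subspace. □

*Proof of Theorem 1(a).* Combine Lemmas 6 and 7. For $d\ge2$ the sum is $\lesssim2^{L(d-1)/2}$, and $T\asymp H$. □

**Building a Model for a POMDP:** We now prove the upper bounds of Theorem 3. By Lemmas 6 and 7, all horizons $H'\le H$ satisfy $rank_{H',\delta}\le r$ for some

$$r\lesssim(H+\log(1/\delta))^{d/2}\log^{2n}(1/\delta).$$

Taking $\delta=\varepsilon$ proves the rank bound. For the size bound, we follow Guth Jarkovský et al. (2020).

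At *cut* $j$, view a vector $Y$ on tests of length $H$ as a matrix whose rows are indexed by the first $j$ option-observation pairs. Then $\|Y\|$ is the maximum, over strategies for the first $j$ options, of the sum of the norms of the consistent rows. Applying an operator of norm $r$ to each row thus multiplies $\|Y\|$ by at most $r$.

Let $p$ be the null-history row of $\mathcal D^\Omega$. Its rows at any cut are $p(h)p(\cdot|h)$, so $p$ is within $\delta$ of a vector of rank at most $r$ at that cut.

Suppose $Y'$ and $Y''$ are within $\eta$ of $p$ and have rank at most $r$ on adjacent intervals of cuts $I'$ and $I''$, with $I''$ on the right. Let $j$ be the first cut of $I''$. An Auerbach basis and the Hahn–Banach theorem give a projection $\Pi$ of norm at most $r$ onto the row space of $Y''$ at cut $j$. Let $Y$ result from applying $\Pi$ to the rows of $Y'$.

At cuts in $I'$, this multiplies the matrix on the right and cannot increase its rank. At cuts in $I''$, the rows of $Y$ are linear combinations of those of $Y''$. Moreover,

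$$\|Y-p\|\le\|\Pi(Y'-Y'')\|+\|Y''-p\|\le(2r+1)\eta.$$

Merging along a balanced binary tree gives rank at most $r$ at every cut, with error at most $(2r+1)^{\lceil\log_2H\rceil}\delta$. Taking $\log(1/\delta)=C\log^2(H/\varepsilon)$ makes this at most $\varepsilon$, with $r\lesssim H^{d/2}\log^{5n}(H/\varepsilon)$.

Finally, choose a basis for the row space at each cut. Fixing the next option-observation pair maps each row space linearly into the next. The matrices of these maps form a time-indexed PSR of size $r$. □

**Building a Model for a General System:** We round the state at random to a finite set.

**Lemma 8.** *If $T\delta^2\le1/C$, there is a set $Z\subset K$ with $|Z|\lesssim\delta^{-d}$ such that each $x\in K$ admits a random $z\in Z$ with*
$$\|\mathbb EF(z)-F(x)\|\lesssim T\delta^2\log(1/\delta).$$
*The same $z$ works when $F$ describes the remainder of a run already under way.*

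*Proof.* Let $\mathcal M$ be the set of $m$ with $\min_{x\in K}xm=0$ and $cm=1$. These functionals determine the cone, so $\|v\|_p=\max_{m\in\mathcal M}|vm|/pm$. Since $c$ is the centroid, $xm\le n$ on $K$.

Dai and Prymak (2024, Section 2) prove the following for a convex body containing the unit ball of $\mathbb R^d$ and contained in the concentric ball of radius $d$. It has an $\eta$-net of size $O_d(\eta^{-d})$ in the metric
$$\max_{\|\xi\|_2=1}\big|\sqrt{y\cdot\xi-a_\xi}-\sqrt{z\cdot\xi-a_\xi}\big|,$$
where $a_\xi$ is the minimum of $y\cdot\xi$ over the body. By John's theorem, we may put $K$ in this position, and then $c\cdot\xi-a_\xi\ge2/n$. We obtain a set $Z$ of size $\lesssim\delta^{-d}$ such that each $y\in K$ has a point $z(y)\in Z$ with $|\sqrt{ym}-\sqrt{z(y)m}|\le\delta/20$ for all $m\in\mathcal M$.

Fix $x$, and define
$$\nu(v)=\max_{m\in\mathcal M}\frac{|vm|}{\sqrt{xm+\delta^2}},\qquad x^\circ=(1-\delta^2)x+\delta^2c.$$
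Then $\nu(x^\circ-x)\le n\delta$. If $v$ is tangent and $\nu(v)\le\delta/2$, the point $y=x^\circ+v$ satisfies $0\le ym\le2(xm+\delta^2)$. So $y\in K$ and $\nu(y-z(y))\le\delta/4$.

For every functional of $\nu$-norm one, some such $z(y)-x^\circ$ has value at least $\delta/4$. By separation, $x^\circ$ is in the convex hull of these points $z(y)$. We thus get a random $z\in Z$ with $\mathbb Ez=x^\circ$ and $\nu(z-x)\lesssim\delta$. For $\delta^2\le s\le1$, it satisfies

$$\|z-x\|_{x+sc}\lesssim\delta/\sqrt s,\qquad\|\mathbb Ez-x\|_{x+sc}\le\delta^2/s.$$

Let $L$ be the largest index with $s_L\ge CT\delta^2$, with $C$ large enough that $\|z-x\|_{x+s_kc}\le\rho/(2\sqrt T)$ for $0\le k\le L$. Let $E_k$ be the set of records that are $(x,s_k)$-tame but not $(x,2s_k)$-tame.

By Lemma 5 and Cauchy's estimates, in the norm $\|\cdot\|_{x+s_kc}$ the function $1_{E_k}F$ has derivative $\lesssim s_k\sqrt T$ at $x$ and second-order remainder $\lesssim s_kT\|z-x\|_{x+s_kc}^2$. Its contribution to the error is therefore

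$$\lesssim s_k\sqrt T\,\frac{\delta^2}{s_k}+s_kT\,\frac{\delta^2}{s_k}\lesssim T\delta^2.$$

The remaining records are not $(x,s_L)$-tame. Since $z\preceq2x+s_Lc$, they are not $(z,3s_L)$-tame either. By (3), they contribute at most $4s_L\lesssim T\delta^2$. Summing over $k$ proves the bound.

The argument uses only the product form of $F$ and the limit of $2T$ decisions. Both also hold for the remainder of a run. □

*Proof of Theorem 4(b).* Simulate the system and the options, rounding the state by Lemma 8 before every primitive step. Force an option to stop if it reaches $T+1$ steps, which affects no record. At option boundaries, this is a time-independent stochastic model with hidden states $Z$.

Compare the processes that round before only the first $j$ steps, for $j=0,\ldots,T$. Conditioning on the run up to the additional rounding, Lemma 8 shows that consecutive processes differ on records by $\lesssim T\delta^2\log(1/\delta)$. Choose $\delta^2\asymp\varepsilon/(T^2\log(T/\varepsilon))$ so that the total is at most $\varepsilon/4$.

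Runs longer than $T$ then have probability at most $\varepsilon/4$ in the system and $\varepsilon/2$ in the model. The overall error is at most $\varepsilon$. Since $T\asymp H$, the size $|Z|\lesssim\delta^{-d}$ is as claimed. □
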